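# Absence of Cooperation in Noisy Dilute Minority Games with Real Local Histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a dilute minority game in which each of $N$ agents consults the last $M$ signs of her own local bid, and each bid is reversed with a fixed, arbitrarily small probability. The connectivity $c$ is assumed to obey $c(1-c)N\gg\ln N$. For $(1-c)M^2\to\infty$ we prove that the total bid is asymptotically no more concentrated around zero than that of agents who toss coins. The time-averaged volatility is therefore at least $1-o(1)$. The bound holds at arbitrarily late times, for all initial conditions and for any symmetry of the dilution. It covers a class of learning rules which includes on-line and batch score learning when $2^M$ is of order $cN$. For $2^M$ of order $N$ and $(1-c)M^2\to0$ we construct a centrally planned rule in the same class which violates the bound on the distribution of the total bid. For that bound the scale $1-c\sim(\ln N)^{-2}$ is sharp.

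## 1. Introduction

In the minority game (MG) a large number of traders repeatedly choose between buying and selling, and those on the less crowded side win [1]. Each trader owns a few random look-up tables, which convert the last $M$ outcomes into a bid, and learns from experience which table to use. The best known property of the model is that this selfish learning produces cooperation. The volatility $\sigma^2$, the mean square of the total bid divided by $N$, can fall well below the value $\sigma^2=1$ of random trading [2].

Much of the theory rests on Cavagna's numerical observation that the true history may be replaced by a random one, provided that all agents receive the same information [3]. This simplification led to the replica and generating functional solutions [4, 5]. Real common histories were later found to change the results quantitatively, while leaving cooperation intact [6–8].

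Galla [9] studied a dilute MG in which each agent scores her tables against the bids of a random fraction $c$ of the population. He found states of low volatility, and a transition to long-term memory at finite integrated response. All agents in that model still receive the same external information. Galla noted that agents who see different bids would really experience different histories, and proposed real local histories as an extension of the theory.

Games with individual histories have mainly been studied numerically. Kalinowski et al. [10] and Moelbert and De Los Rios [11] found cooperation on lattices. The latter also saw a disordered phase at larger $M$, and estimated its boundary by treating neighbouring histories as independent. Mosetti et al. [12] simulated asynchronous games with $M=4$, found that the usual transition survives some kinds of desynchronisation but not others, and left the analytical treatment of individual histories open. We know of no earlier rigorous result on cooperation in the dilute game with such histories.

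In this paper we show that the low volatility of [9] does not extend to real local histories once bids are subject to errors. With common external information, an error probability $\varepsilon$ adds at most $4\varepsilon$ to the volatility of the batch game. With local histories, any fixed $0<\varepsilon<1/2$ forces $\sigma^2\ge1-o(1)$, provided that $c(1-c)N\gg\ln N$ and $(1-c)M^2\to\infty$. In the scaling $2^M=\alpha cN$ of [9], this covers score learning at every $\alpha$ and every fixed $0<c<1$. It also covers a planner who knows all the tables and periodically sends instructions of limited length. When $(1-c)M^2\to0$, such a planner can cancel the intended bids in almost all rounds.

The underlying mechanism is the sensitivity of a random table to small changes of its argument [13]. The difficulty is that the histories are generated by the tables themselves, which are fixed and are read over and over again. Regarding each entry as newly drawn is the annealed approximation of Derrida and Pomeau [14]. We use this idea only over short windows of time, where it can be made exact. The resulting failure probability is small enough for a union bound over every state in which the game could enter a window.

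## 2. Model definitions

Agent $i$ observes agent $j$ if $c_{ij}=1$. As in [9], $c_{ii}=1$, the pairs $(c_{ij},c_{ji})\in\{0,1\}^2$ with $i<j$ are independent, and each link is present with probability $c$. The correlation within a pair, called $\Gamma$ in [9], is arbitrary. The parameters $c$ and $M$ may depend on $N$, and we always assume

$$c(1-c)N/\ln N\to\infty .\tag{1}$$

This includes every fixed $0<c<1$, and the value $c=N^{-1/2}$ used in [9] to represent extreme dilution.

Each agent has two tables $R_{i1},R_{i2}:\{\pm1\}^M\to\{\pm1\}$, all of whose entries are independent fair signs. The tables and the network form the quenched disorder. In round $t$ agent $i$ holds a history $\mu_i(t)\in\{\pm1\}^M$ and uses table $a_i(t)$. We call $a(t)\in\{1,2\}^N$ the profile. The intended and actual bids are

$$r_i(t)=R_{i\,a_i(t)}(\mu_i(t)),\qquad b_i(t)=z_i(t)\,r_i(t).$$

The errors $z_i(t)=\pm1$ are independent and equal $-1$ with a fixed probability $0<\varepsilon<1/2$. The intended total bid, the total bid and the local bids are

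$$X=\frac1{\sqrt N}\sum_j r_j,\qquad A=\frac1{\sqrt N}\sum_j b_j,\qquad A_i=\frac1{\sqrt N}\sum_j c_{ij}b_j .$$

Given the intended bids, $A$ has mean $(1-2\varepsilon)X$ and variance $v=4\varepsilon(1-\varepsilon)<1$. The histories are real and local:

$$y_i(t)=\operatorname{sgn}A_i(t),\qquad \mu_i(t)=\big(y_i(t-M),\dots,y_i(t-1)\big),$$

with $\operatorname{sgn}0=1$ and arbitrary initial histories. The volatility is $\sigma^2=\liminf_{n\to\infty}n^{-1}\sum_{t\le n}A(t)^2$.

In *score learning* each agent keeps a score difference, with an arbitrary initial value, which evolves as

$$q_i(t+1)=q_i(t)-\tfrac12\big[R_{i1}(\mu_i(t))-R_{i2}(\mu_i(t))\big]\sum_jc_{ij}b_j(t).\tag{2}$$

When she revises her choice, she takes table 1 if $q_i\ge0$ and table 2 otherwise. Revisions occur in every round in the on-line game, and at regular intervals of any length in the batch game.

We will treat a larger class of rules. Divide time into windows of $T$ rounds. A *policy* determines the profile in each round of a window from the histories at the start of the window, and from the errors and the entries $R_{i1}(\mu_i(u)),R_{i2}(\mu_i(u))$ of all agents in its earlier rounds $u$. A rule is *admissible* if every window is played according to a policy from a list of at most $2^{NB}$ policies, where

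$$M+B=o(T),\qquad \ln T=o(M).\tag{3}$$

The list may depend on the network but not on the tables. The choice from the list is made at the start of each window, and may depend in any way on the tables, the network and the past.

Score learning is admissible whenever $2^M\ge(cN)^\gamma$ for some fixed $\gamma>0$. Indeed, on the regular networks defined below, the increments in (2) are integers of modulus at most $2cN$. The play in a window therefore depends on each starting score only through its integer part, truncated to $O(cNT)$ values. These values, the current profile and the time of the next revision specify a policy. We may thus take $T=M^2$ and $B=O(M)$.

It is convenient to write $W_{ij}=(c_{ij}-c)/\sqrt{c(1-c)N}$, so that

$$A_i=cA+\sqrt{c(1-c)}\,(Wb)_i .\tag{4}$$

We call the network *regular* if $\|W\|\le C_0$, for a suitable absolute constant $C_0$, and if in every row the numbers of present and absent links are within a factor two of $cN$ and $(1-c)N$. Then $\sum_jW_{ij}^2\ge1/2$ for every $i$.

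By (1), the network is regular with probability tending to one. For the numbers of links this is Chernoff's bound. For the norm we use [15, Corollary 3.12 and Remark 3.13]. It implies that an $N\times N$ matrix with independent centred entries bounded by $h$, whose variances sum to at most one in every row and column, has norm above $C+s$ with probability at most $CNe^{-s^2/(Ch^2)}$. We apply this to the two strictly triangular parts of $W$; the diagonal is negligible. From now on the network is fixed and regular.

We will use three further standard facts, in which $C$ is an absolute constant.

* *Berry–Esseen theorem* [17]. Let independent variables, each within $h$ of its mean, have a sum of variance $s^2$. The distribution function of the sum is within $Ch/s$ of the Gaussian one with the same mean and variance.
* *Talagrand's inequality* [16, 17]. If $f$ is a convex $\ell$-Lipschitz function of independent variables in $[-1,1]$, then $\mathbb P(|f-\mathbb Ef|\ge s)\le Ce^{-s^2/(C\ell^2)}$. In particular $\operatorname{Var}f=O(\ell^2)$.
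* *Sudakov's inequality* [17]. A bounded set $\mathcal K\subset\mathbb R^n$ has an $s$-net of at most $e^{Cw^2/s^2}$ points, where $w=\mathbb E\sup_{u\in\mathcal K}g\cdot u$ and $g$ is a standard Gaussian vector.

We write $\mathbb P_z$ for probabilities over the errors at fixed tables, and $\mathbb P$ when the tables are random as well.

## 3. Dynamics

Throughout this section we assume

$$(1-c)M^2\to\infty .\tag{5}$$

Our aim is to bound the frequency of the event $|A(t)|\le x$, for fixed $x>0$. We fix a policy and the initial histories, and study one window $t=1,\dots,T$. All estimates hold for large $N$, uniformly in these choices and in the regular network.

Fix a small $\theta>0$. Choose $\Lambda$ so large that $C_0^2/\Lambda^2\le\theta$, and that $|A|\le x$ has probability at most $\theta$ whenever $|X|>\Lambda$. The latter is possible by Chebyshev's inequality.

### 3.1. A single round

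We call a round *calm* if $|X|\le\Lambda$, and *narrow* if $|A|\le\sqrt{1-c}$. It is *soft* for agent $i$ if it is calm and $|(Wr)_i|\le\Lambda$. Since $|Wr|^2\le C_0^2N$, a calm round is soft for all but at most $\theta N$ agents. Whether a round is calm or soft is decided before its errors are drawn. In this subsection $r\in\{\pm1\}^N$ is arbitrary and fixed, and only these errors are random.

Suppose that the round is soft for $i$. By (4), the mean of $A_i$ has modulus at most $2\Lambda\sqrt c$. Its variance is at least $vc/2$, and it is a sum of at least $cN/2\to\infty$ terms of equal size. The Berry–Esseen theorem gives a constant $p=p(\Lambda,\varepsilon)>0$ with

$$\mathbb P_z(y_i=1)\ge p,\qquad \mathbb P_z(y_i=-1)\ge p .\tag{6}$$

For $A$ the Berry–Esseen error is $O(N^{-1/2})=o(\sqrt{1-c})$. After decreasing $p$, every calm round therefore obeys

$$\mathbb P_z(\text{narrow})\ge p\sqrt{1-c}.\tag{7}$$

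Next we show that in a narrow round the signs of a large group of agents cannot be guessed. Fix $\beta>0$, a set $I$ of at least $\beta N$ agents, and signs $\tau_i$ for $i\in I$. If the round is narrow and $y_i=\tau_i$, then $\tau_i(Wb)_i\ge-1$ by (4). Let $F(z)$ be the Euclidean distance from $(\tau_i(Wb)_i)_{i\in I}$ to $[-1,\infty)^I$. This function is convex and $C_0$-Lipschitz.

At least $\beta N/2$ agents in $I$ have $|(Wr)_i|\le C_0\sqrt{2/\beta}$. For each of them $(Wb)_i$ has bounded mean and variance at least $v/2$, while $\max_j|W_{ij}|\to0$. Hence $\tau_i(Wb)_i\le-2$ with probability at least some $p'(\beta,\varepsilon)>0$, and $\mathbb E_zF^2\ge p'\beta N/2$. Since $\operatorname{Var}F=O(1)$, the mean of $F$ is at least a constant times $\sqrt N$. Talagrand's inequality now gives $\kappa=\kappa(\beta,\varepsilon)>0$ such that

$$\mathbb P_z\big(\text{narrow, and }y_i=\tau_i\text{ for all }i\in I\big)\le\mathbb P_z(F=0)\le e^{-\kappa N}.\tag{8}$$

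### 3.2. Repetition of histories

Let $K$ be the integer part of $\min\{N,\ M^{1/2}(1-c)^{-1/4}\}$. By (1) and (5),

$$K\le N,\qquad K=o(M),\qquad K\sqrt{1-c}\to\infty .\tag{9}$$

The *stem* of a history consists of its oldest $M-K$ letters, and its *tail* of the newest $K$. Agent $i$ is *fresh* in round $t$ if her stem differs from her stems in all rounds $1\le u<t$.

Let $J$ be a fixed integer, to be chosen in section 3.3. We call round $t$ *good* if

* $t>K$ and at least $J$ of the rounds $t-K,\dots,t-1$ are narrow, and
* at most $\sqrt\theta N$ agents are not fresh in round $t$.

We will show that most calm rounds are good, whatever the tables are.

We need a counting observation. For $S\subset\{1,\dots,T\}$, at most $(\theta n+1)\lceil T/n\rceil$ elements $t\in S$ have fewer than $\theta n$ elements of $S$ in $[t-n,t-1]$. To see this, cut the window into intervals of length $n$; only the first $\theta n+1$ elements of $S$ in each interval can be exceptions. For $n=K$ and for $n=M$ the bound is $(\theta+o(1))T$.

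First take $S$ to be the calm rounds and $n=K$. By (7), each factor

$$e^{-\mathbf 1\{u\text{ narrow}\}}\big(1-\tfrac p2\sqrt{1-c}\big)^{-\mathbf 1\{u\text{ calm}\}}$$

has mean at most one, given the earlier rounds. Apply Markov's inequality to the product over $K$ consecutive rounds. The probability that these contain at least $\theta K$ calm rounds but fewer than $J$ narrow ones is at most $\exp(J-\frac12p\theta K\sqrt{1-c})=o(1)$. So the expected number of calm rounds which violate the first condition is at most $(\theta+o(1))T$.

Now take $S$ to be the rounds which are soft for agent $i$, and $n=M$. If $[t-M,t-1]$ contains at least $\theta M$ of them, then at least $\theta M/2$ contribute letters to the stem in round $t$. For this stem to equal the stem in a round $u<t$, each such letter $y_i(s)$ must equal $y_i(s-t+u)$, which is known before round $s$. By (6) and successive conditioning, the probability that there are so many soft rounds and that all of them match is at most $(1-p)^{\theta M/2}$. The sum over $u$ is $o(1)$ by (3).

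We add the exceptions in the counting observation, and the agents for whom a calm round is not soft. The expected number of pairs $(i,t)$ with $t$ calm and $i$ not fresh is then at most $(2\theta+o(1))NT$. Hence on average at most $(2\sqrt\theta+o(1))T$ calm rounds violate the second condition. Altogether,

$$\frac1T\sum_{t=1}^T\mathbb P_z(t\text{ calm but not good})\le3\sqrt\theta .\tag{10}$$

### 3.3. Spread of the entries in use

We now let the tables be random, and reveal them gradually. A *page* of agent $i$ consists of the $2^{K+1}$ entries of her two tables which have a given stem. In each round we open, for every agent, the page of her current stem.

For $t>K$ let $\mathcal G_t$ be generated by the errors of the rounds before $t-K$ and by the pages opened before round $t$. These data determine all signs up to round $t-K-1$, and hence all stems up to round $t$. Each page to be opened is thus selected using only information which has already been revealed. Given $\mathcal G_t$, the pages opened in round $t$ by fresh agents therefore consist of independent fair signs. We collect these signs in a vector $\rho$.

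Condition on $\mathcal G_t$, and let $\zeta=(z(t-K),\dots,z(t))$. This is independent of $\rho$. The play in rounds $t-K,\dots,t-1$ uses only pages which are already open. Consequently the profile $a(t)$, the tails in round $t$, and the event $\mathcal E$ that $t$ is good are functions of $\zeta$ alone. We can write

$$A(t)=Y(\zeta)+e(\zeta)\cdot\rho .\tag{11}$$

Here $Y$ is the contribution of the agents who are not fresh. The vector $e$ has one non-zero component for each fresh agent, equal to $z_i(t)/\sqrt N$ and located at the entry she uses. In particular $|e|\le1$.

If more than $\sqrt\theta N$ agents are not fresh then $\mathcal E$ is empty, so we assume the contrary. Define

$$Q=\mathbb E_\zeta\big[e\,e^{T}\,\mathbf 1_{\mathcal E}\big].$$

Let $U$ be spanned by eigenvectors for the $N$ largest eigenvalues of $Q$, and let $\Pi$ be the orthogonal projection onto $U$. Since $\operatorname{tr}Q\le1$, all remaining eigenvalues are at most $1/N$. We now show that $U$ carries little of the trace.

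Fix $0<\lambda<1$ and a unit vector $u$. At most $4N/\lambda^2$ components of $u$ have modulus at least $\lambda/(2\sqrt N)$; call these large. The other components contribute at most $\lambda/2$ to $u\cdot e$. If $e$ is non-zero on $h$ large components, these contribute at most $\sqrt{h/N}$. So $u\cdot e>\lambda$ requires $h\ge\beta N$, where $\beta=\lambda^2/4$.

There are at most $2^{4N/\lambda^2}$ possibilities for the set of large components on which $e$ is non-zero. Each possibility with $h\ge\beta N$ prescribes the tails of at least $\beta N$ agents, that is, their signs in all $K$ rounds. On $\mathcal E$ some $J$ of these rounds are narrow, and there are at most $K^J\le N^J$ ways to choose them. Applying (8) to each in turn gives

$$\mathbb P_\zeta(u\cdot e>\lambda,\ \mathcal E)\le2^{4N/\lambda^2}N^Je^{-\kappa JN}.$$

The unit sphere of $U$ has a $\frac12$-net of at most $5^N$ points, and $|\Pi e|$ is at most twice the maximum of $u\cdot e$ over this net. We choose $J=J(\lambda,\varepsilon)$ with $\kappa J\ge2+4/\lambda^2$. Then $\mathbb P_\zeta(|\Pi e|>2\lambda,\ \mathcal E)\to0$, and so

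$$\operatorname{tr}\Pi Q=\mathbb E_\zeta\big[|\Pi e|^2\mathbf 1_{\mathcal E}\big]\le5\lambda^2 .\tag{12}$$

### 3.4. Average over the look-up tables

Still conditioning on $\mathcal G_t$, we regard

$$\Delta_t=\mathbb P_\zeta\big(|A(t)|\le x,\ \mathcal E\big)$$

as a function of $\rho$. We will compare it with

$$\Phi_\theta=\operatorname{erf}\left(\frac{x+\theta}{\sqrt{2(1-\sqrt\theta)}}\right).$$

The function

$$f(s)=1+\theta^{-1}(|s|-x-\theta)_+-\theta^{-1}(|s|-x)_+$$

is $\theta^{-1}$-Lipschitz and lies between the indicators of $[-x,x]$ and $[-x-\theta,x+\theta]$. For $u\in U$ put

$$F_u(\rho)=\mathbb E_\zeta\Big[\mathbf 1_{\mathcal E}\,f\big(Y+e\cdot u+e\cdot(\rho-\Pi\rho)\big)\Big].$$

By (11) and the Cauchy–Schwarz inequality,

$$\Delta_t\le F_{\Pi\rho}(\rho),\qquad |F_u-F_{u'}|\le\theta^{-1}|Q^{1/2}(u-u')| .\tag{13}$$

We first fix $u$ and bound the mean of $F_u$. By (12), omitting the term $\Pi\rho$ changes this mean by at most $\sqrt5\lambda/\theta$, which is at most $\theta$ if $\lambda$ is small. For each $\zeta$, the variable $\sqrt N\,e\cdot\rho$ is a sum of at least $(1-\sqrt\theta)N$ independent fair signs. Among intervals of a given length, the centred one has the largest Gaussian measure. The Berry–Esseen theorem therefore gives

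$$\mathbb E_\rho F_u\le\Phi_\theta+2\theta .$$

Up to a constant, $F_u$ is the difference of two convex functions of $\rho$. Each has Lipschitz constant at most $1/(\theta\sqrt N)$, because $Q\le1/N$ on $U^\perp$. Talagrand's inequality gives an absolute constant $C_1$ with

$$\mathbb P_\rho\big(F_u>\Phi_\theta+3\theta\big)\le C_1e^{-\theta^4N/C_1}.\tag{14}$$

It remains to allow $u=\Pi\rho$. Since $\mathbb E|\Pi\rho|^2=N$, Talagrand's inequality shows that $|\Pi\rho|\le2\sqrt N$ except with exponentially small probability. For the set $\{Q^{1/2}u:u\in U,\ |u|\le2\sqrt N\}$, the width in Sudakov's inequality is at most $2\sqrt5\,\lambda\sqrt N$ by (12). This set therefore has a $\theta^2$-net of at most $\exp(20C\lambda^2N/\theta^4)$ points.

We now fix $\lambda$ to be a sufficiently small absolute multiple of $\theta^4$. Then (14) can be summed over the net, and by (13) passing to the nearest point of the net costs at most $\theta$. We obtain $\kappa_1=\kappa_1(\theta)>0$ such that

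$$\mathbb P\big(\Delta_t>\Phi_\theta+4\theta\ \big|\ \mathcal G_t\big)\le e^{-\kappa_1N}.\tag{15}$$

This holds trivially when $\mathcal E$ is empty. Note that the constants have been chosen in the order $\theta,\lambda,J$, and that (10) is valid for every fixed $J$.

### 3.5. Lower bound on the volatility

Say that round $t>K$ *fails* if $\Delta_t>\Phi_\theta+4\theta$. This event belongs to $\mathcal G_{t+1}$, so the bounds (15) multiply:

$$\mathbb P(\text{at least }\theta T\text{ rounds fail})\le2^Te^{-\kappa_1\theta NT}.$$

There are at most $2^{N(M+B)}$ choices of the policy and the initial histories. By Markov's inequality and a union bound, the tables satisfy

$$\mathbb P_z(\text{at least }\theta T\text{ rounds fail})\le\theta\quad\text{for all these choices at once},$$

except with probability $\theta^{-1}2^{T+N(M+B)}e^{-\kappa_1\theta NT}$. This tends to zero by (3).

Fix such tables. Since $\mathbb P_z(|A(t)|\le x,\ t\text{ good})=\mathbb E_z\Delta_t$, the good rounds contribute at most $\Phi_\theta+6\theta$ to the mean frequency of $|A|\le x$. Calm rounds which are not good contribute at most $3\sqrt\theta$ by (10). Rounds which are not calm contribute at most $\theta$, by the choice of $\Lambda$. The sum $\Phi_\theta+7\theta+3\sqrt\theta$ tends to $\operatorname{erf}(x/\sqrt2)$ as $\theta\to0$.

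The bound covers every policy on the list and all initial histories. It therefore applies to every window of the game, however late, conditionally on the past.

To pass to second moments, take a finite grid $0=x_0<\dots<x_n$ and use

$$A^2\ge\sum_{k=1}^n(x_k^2-x_{k-1}^2)\,\mathbf 1\{|A|>x_k\}.$$

For a standard Gaussian, the mean of the right-hand side can be made arbitrarily close to one. Finally, $A^2\le N$, so the strong law for bounded martingale differences turns a conditional bound in each window into an almost sure bound on the time average. We have proved the following.

**Theorem 1.** *Fix $0<\varepsilon<1/2$, assume (1) and (5), and fix a list of policies satisfying (3). For every $x,\eta>0$ the following holds with probability tending to one over the disorder. For all initial histories, every rule based on the list, and every window, conditionally on the past,*

$$\frac1T\sum_t\mathbb P_z\big(|A(t)|\le x\big)\le\operatorname{erf}\Big(\frac x{\sqrt2}\Big)+\eta\tag{16}$$

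*and $T^{-1}\sum_t\mathbb E_zA(t)^2\ge1-\eta$. Moreover $\sigma^2\ge1-\eta$ almost surely. If $2^M\ge(cN)^\gamma$ for a fixed $\gamma>0$, this applies to on-line and batch score learning with arbitrary initial scores.*

## 4. Weak dilution and the recovery of cooperation

We now ask whether condition (5) is needed for (16). Write $\delta=1-c$. In this section we assume (1), that $2^M/N$ is bounded away from zero and infinity, and that $\delta M^2\to0$. We construct a rule with windows of length $T=\lceil M^{5/4}\rceil$. The first $M$ rounds of a window give all agents the same history, and the remaining rounds cancel the intended bids. Constants $C$ may now depend on $\varepsilon$.

### 4.1. Synchronisation of the histories

Let $\mu(t)$ be the global history, formed by the last $M$ signs of $A$ and initialised arbitrarily. Let $d(t)$ be the fraction of agents with $\mu_i(t)\ne\mu(t)$. An agent *dissents* in a round if $y_i\ne\operatorname{sgn}A$. By (4) this requires

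$$|(Wb)_i|\ge\sqrt{c/\delta}\,|A| .\tag{17}$$

The fraction of dissenters is thus at most $\min\{1,C_0^2\delta/(cA^2)\}$. For any intended bids, the Berry–Esseen theorem gives

$$\mathbb P_z(|A|\le s)\le C(s+N^{-1/2}).\tag{18}$$

Integrating (18), and using $\delta\ge1/N$, we find that the mean fraction of dissenters is at most $C\sqrt\delta$. Under any rule, therefore,

$$\mathbb E_z\,d(t)\le CM\sqrt\delta=o(1)\tag{19}$$

for $t>M$. If the game starts from a common history, (19) holds for all $t$.

Fix a word $w\in\{\pm1\}^M$, to be chosen below. At the start of a window the planner computes the global history $\nu_j$ which will be in force in round $j\le M$ if the signs $w_1,\dots,w_{j-1}$ occur. For round $j$ she assigns to each agent a table which bids $w_j$ at $\nu_j$, whenever the agent has one.

An agent has such a table with probability $3/4$. By Hoeffding's inequality, with probability tending to one at least $0.7N$ agents have one, for every history and both signs.

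Suppose that $d\le0.1$ at the start of the window, and that everybody has since seen $w_1,\dots,w_{j-1}$. Then at least $0.6N$ agents intend to bid $w_j$. Except with exponentially small probability, $w_j\sum_ib_i\ge0.1(1-2\varepsilon)N$. No agent lacks more than $2\delta N=o(N)$ links, so everybody sees $w_j$. By induction and (19), in any window after the first, all histories equal $w$ after $M$ rounds with probability $1-o(1)$.

### 4.2. Cancellation of the bids

Fix $\eta>0$ and an integer $L$. Take profiles $a^1,\dots,a^L$, any two of which agree on $(\frac12+o(1))N$ agents. For example, let $a^l_i-1$ be the $l$-th lowest binary digit of $i$. For a history $\nu$ put

$$Y^l(\nu)=N^{-1/2}\sum_iR_{i\,a_i^l}(\nu).$$

As $N\to\infty$, the vector $(Y^l(\nu))_{l\le L}$ converges in law to $((g_0+g_l)/\sqrt2)_{l\le L}$, with independent standard Gaussians $g_l$. Hence

$$\mathbb P\big(\min_l|Y^l(\nu)|>\eta/2\big)\le p_L+o(1),\qquad p_L\to0\text{ as }L\to\infty .$$

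Let $l(\nu)$ be the first index which minimises $|Y^l(\nu)|$. In the last $T-M$ rounds of the window the agents use the profile $a^{l(\mu(t))}$.

A policy of this kind is specified by the initial global history, $M$ profiles and a function $l(\cdot)$. There are at most $2^{M+NM}L^{2^M}$ such policies. Thus $B=O(M)$, and the rule is admissible.

To analyse the second stage, we number its rounds from one and start from the common history $w$. For the moment we take $w$ uniformly random and also average over the tables. The *column* of a history $\nu$ consists of the $2N$ entries $R_{ia}(\nu)$. In round $t$ we reveal the columns of $\mu(t)$ and of all the $\mu_i(t)$. Let $t_*$ be the first round which calls for a column revealed in an earlier round.

The event $t<t_*$ is known before round $t$. On this event, for each $l$, the intended bids $r^l_i=R_{i\,a^l_i}(\mu_i(t))$ are independent fair signs given the past, and so are the $b_i^l=z_ir_i^l$. This has three consequences.

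First, the difference $N^{-1/2}\sum_ir_i^l-Y^l(\mu(t))$ has mean zero and variance $2d(t)$. By Chebyshev's inequality and (19),

$$\mathbb P\big(|X(t)|>\eta,\ t<t_*\big)\le p_L+8L\eta^{-2}\,\mathbb E\,d(t)+o(1)=p_L+o(1).\tag{20}$$

Second, Hoeffding's inequality gives $\max_{i,l}|(Wb^l)_i|\le C\sqrt{\ln N}$ except with probability $O(1/N)$. By (17) and (18), the probability that anybody dissents in round $t$ is $O(\sqrt{\delta\ln N})=o(M^{-1/2})$. The expected number of rounds of the stage before $t_*$ with any dissent is thus $o(M^{3/4})$. With probability $1-o(1)$ there are fewer than $M/10$ of them. In that case every $\mu_i(t)$ with $t\le t_*$ differs from $\mu(t)$ in fewer than $M/10$ places.

Third, reversing all the newly revealed entries leaves $l(\mu(t))$ unchanged and reverses $A(t)$. Since $A(t)=0$ has probability $o(1)$, each global sign has conditional probability at least $1/3$. The same is true of the letters of $w$. Continue the sequence of global signs by fair coins from round $t_*$ onwards. For $u<t$, each letter of $\mu(t)$ then differs from the letter $t-u$ places earlier with conditional probability at least $1/3$. By Azuma's inequality, $\mu(t)$ and $\mu(u)$ differ in more than $M/4$ places, except with probability exponentially small in $M$. With probability $1-o(1)$ this holds for all of the at most $T^2$ pairs.

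Since $M/4>2M/10$, the last two conclusions show that no history occurs in two different rounds up to and including $t_*$. So with probability $1-o(1)$ the round $t_*$ is not reached within the stage. By (20), the expected fraction of its rounds with $|X|>\eta$ is at most $p_L+o(1)$.

By averaging, some fixed word $w$ achieves the same bound. We now let $L\le M$ grow sufficiently slowly with $N$ that this expected fraction tends to zero; we still have $B=O(M)$. By Markov's inequality, the fraction averaged over the errors alone then tends to zero in probability over the tables. At fixed tables, every successful synchronisation is followed by a second stage with the same law. The first stage occupies a fraction $M/T=o(1)$ of the window. This proves our second result.

**Theorem 2.** *Fix $0<\varepsilon<1/2$ and $\eta>0$. Assume (1), that $2^M/N$ is bounded away from zero and infinity, and that $(1-c)M^2\to0$. There is an admissible rule such that, with probability tending to one over the disorder, for all initial histories and every window after the first,*

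$$\frac1T\sum_t\mathbb P_z\big(|X(t)|>\eta\big)\le\eta .$$

Under this rule the mean frequency of $|A|\le x$ is at least $(1-\eta)\operatorname{erf}\big((x-\eta)/\sqrt{2v}\big)-o(1)$, by the Berry–Esseen theorem. Since $v<1$, this violates (16) when $\eta$ is small.

## 5. Phase diagram and discussion

Consider the scaling $2^M=\alpha cN$ of [9], with $\alpha$ of order one and subject to (1). If $1-c\gg(\ln N)^{-2}$, no admissible rule makes the total bid typically smaller than under coin tossing. If $1-c\ll(\ln N)^{-2}$, an admissible rule reduces it, in almost all rounds, to the noise of variance $4\varepsilon(1-\varepsilon)$ caused by the errors themselves. The scale which separates the two regimes does not depend on $\alpha$, $\Gamma$ or $\varepsilon$.

This scale has a simple origin. By (7), the probability of a narrow round is of order $\sqrt{1-c}$, and by (8) such a round divides the agents unpredictably. A history remembers each division for $M$ rounds, so the relevant parameter is $M\sqrt{1-c}$.

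The errors alone do not cause the loss of cooperation. In the batch game of [9], averaging the update over the errors only multiplies the score increments by $1-2\varepsilon$. After rescaling the initial scores, the sequence of profiles is unchanged. A volatility $\sigma_0^2$ is then replaced by

$$4\varepsilon(1-\varepsilon)+(1-2\varepsilon)^2\sigma_0^2,$$

which is below one whenever $\sigma_0^2$ is.

On the other hand, the errors cannot be omitted from Theorem 1. Take $\varepsilon=0$, $2^M$ of order $N$ and $1-c=M^{-3/2}$, so that (1) and (5) hold. Start all agents from the history $\nu=(1,\dots,1)$. If $L$ grows slowly, then with probability tending to one some profile $a^l$ has $Y^l(\nu)\in[\eta/2,\eta]$, and $\max_{i,l}|(Wr^l)_i|=O(\sqrt{\ln N})$. By (17) nobody dissents when this profile is played. The history then never changes, and $\sigma^2\le\eta^2$.

Several questions are not settled by our results. Theorem 1 is a lower bound, so it does not exclude herding with $\sigma^2>1$. It also does not decide whether the scores retain long-term memory. Theorem 2 uses a planner rather than score learning, and the large bids of its synchronisation rounds make the second moment large. It therefore establishes sharpness for the distributional bound (16), and not for the bound on $\sigma^2$. Finally, both theorems are asymptotic in $M$, and give no numerical bound for the short histories used in simulations.

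## 6. Conclusions

We have shown that the cooperation found in the dilute MG depends on the agents sharing their information. With real local histories, a fixed positive error rate, $c(1-c)N\gg\ln N$ and $(1-c)M^2\to\infty$, the volatility of every admissible rule is asymptotically at least that of random trading. In the usual scaling this includes on-line and batch learning, for all $\alpha$, all $\Gamma$ and all initial conditions. Replacing real histories by common random ones, which preserves cooperation in the fully connected game, therefore gives a qualitatively wrong answer in the noisy dilute game, even when only a vanishing fraction of the links is missing.

It would be interesting to determine the volatility of score learning when $M\sqrt{1-c}$ is of order one, and to decide whether the error-free game obeys the same bound from typical initial conditions.
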